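\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vdel}{\bm{\delta}}
\allowdisplaybreaks

\begin{document}

\title{Wireless Federated Learning with Downlink Bit Errors: A Short Convergence Proof Without a Client-Drift Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mobile clients in federated learning (FL) can save decoding energy by tolerating bit errors in the broadcast model. Qu, Mao, Song, and Tsui based such a design on a theorem that bounds the average squared gradient norm in terms of the bit error rates (BERs). This paper proves their bound from two short estimates. Earlier arguments need a separate lemma on how far the clients drift apart. We avoid it by keeping the variance term that Jensen's inequality discards, since this term cancels the feedback of the drift under the original learning-rate condition. For smooth local losses, we obtain the original inequality, with all four constants unchanged, once the number of rounds exceeds an explicit threshold. We also obtain a corrected inequality, with a smaller BER term, for every number of rounds that the original theorem allows. Counterexamples show that the theorem is false when read literally: neither local smoothness nor a threshold can be omitted.
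\end{abstract}

\section{Introduction}

\subsection{Motivation}
In federated learning (FL) \cite{mcmahan}, a server repeatedly broadcasts a model to clients, who train it on private data. Over a wireless downlink, decoding this model reliably is costly for the clients. Qu, Mao, Song, and Tsui \cite{qu} therefore proposed to limit the number of decoding iterations and to accept a bit error rate (BER) that decreases during training. Their main theorem \cite[Theorem~1]{qu} quantifies how the resulting errors, which may be biased, affect convergence on non-convex losses.

Several analyses are relevant to this theorem. In \cite{khaled,yu}, error-free local training on heterogeneous data was treated by combining a descent inequality with a bound on the \emph{client drift}, i.e., the distance between the local models and their average. In \cite{wangjoshi,fedpaq}, the data are IID, and the drift is paid for by negative squared-gradient terms in the descent inequality. The argument of \cite{qu} builds on \cite{fedpaq}, to which it refers for the omitted proof of its central lemma. Zero-mean downlink noise was studied in \cite{upadhyay}. The closest work, and the simplest treatment of biased downlink errors that we know, is that of Qin \emph{et al.} \cite{qin}. They follow a virtual server model, prove a descent lemma and a drift lemma for it, and then combine the two. However, their theorem needs a smaller learning rate than \cite{qu}, doubles its leading constant, and measures the gradient at different points.

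In this work, we show that the drift lemma is unnecessary. Descent is affected only by the \emph{mean} of the changes that the drift causes in the clients' gradients, whereas the drift is amplified only by their \emph{variance} across clients. Smoothness bounds the sum of the squared mean and the variance. If both are kept, the variance cancels when we sum over a round, and the required bound on the mean remains.

\subsection{Contributions}
The paper contains the following results.
\begin{itemize}
\item We give a self-contained convergence proof consisting of two displayed estimates (Appendix~B). It allows arbitrary downlink distortions and covers the whole learning-rate range of \cite{qu}.
\item We deduce the inequality of \cite[Theorem~1]{qu}, with its exact constants, for all sufficiently large numbers of rounds. For the remaining admissible numbers of rounds, we prove it with a corrected last term. In both cases the BER term is improved.
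\item We show that the literal statement of \cite[Theorem~1]{qu} is false, so that we cannot prove it word for word. We depart from it in two ways. Smoothness is required of the local losses, as in \cite{fedpaq}, which \cite{qu} cites for this assumption. Also, ``sufficiently large'' refers to an explicit threshold and not only to the learning-rate condition. Each change is forced by a counterexample.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:model} fixes the model and recalls the bound of \cite{qu}. Section~\ref{sec:analysis} contains the convergence results and compares the proof with earlier ones. The counterexamples are in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes. The two lemmas are proved in the Appendix.

\section{System Model and Target Bound}
\label{sec:model}
This section describes the training procedure and then the inequality to be proved. We keep the notation of \cite{qu}, with the additions included in Table~\ref{tab:notation}.

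\begin{table}[t]
\small
\caption{Main Symbols}
\label{tab:notation}
\centering
\begin{tabular}{|l|p{6.2cm}|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$K$, $D$, $N$ & Numbers of clients, parameters, and bits per parameter\\ \hline
$R$, $E$, $T$ & Rounds, local steps per round, and $T=RE$\\ \hline
$\eta$, $\gamma$ & Learning rate, and $\gamma=L\eta$\\ \hline
$b_r$, $\beta_r$ & BER in round $r$, and $\beta_r=b_r(1-b_r)^{N-1}$\\ \hline
$\vdel_r$ & Distortion of the decoded model in round $r$\\ \hline
$\bar{\vz}$ & Client average $\frac1K\sum_{k=1}^K\vz^k$\\ \hline
$G$ & Average expected squared gradient norm\\ \hline
\end{tabular}
\end{table}

\subsection{Wireless FL}
The goal is to minimize $f=\frac1K\sum_{k=1}^K f_k$ over $\mathbb{R}^D$, where $f_k$ is the loss of client $k$. The minimum value is $f^*$.

In round $r=0,\dots,R-1$, the server writes each coordinate of its model $\vw_r$ as an $N$-bit binary index on a uniform grid. The grid spacing is $M_r/(2^N-1)$, where $M_r\triangleq\max(\vw_r)-\min(\vw_r)$. As in \cite{qu}, the rounding error is neglected. Decoding errors turn $\vw_r$ into $\vw_r+\vdel_r$, and the round proceeds as
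\begin{align}
\vw_{r,0}^k&=\vw_r+\vdel_r, \label{eq:start}\\
\vw_{r,e+1}^k&=\vw_{r,e}^k-\eta\nabla f_k(\vw_{r,e}^k;\xi_{r,e}^k),\quad 0\le e<E, \label{eq:local}\\
\vw_{r+1}&=\vw_r+\frac1K\sum_{k=1}^K\big(\vw_{r,E}^k-\vw_{r,0}^k\big), \label{eq:server}
\end{align}
where $\xi_{r,e}^k$ is a mini-batch. Convergence is measured at the average local models by
\begin{equation}
G\triangleq\frac1T\sum_{r=0}^{R-1}\sum_{e=0}^{E-1}\Ex\|\nabla f(\bar{\vw}_{r,e})\|^2 .
\end{equation}

\subsection{The Bound of Qu et al.}
Let $L$, $\sigma_L$, $\sigma_G$, and $M$ be the constants in the assumptions of Section~\ref{sec:analysis}. Theorem~1 of \cite{qu} takes $\eta=1/(L\sqrt T)$, with $R$ large enough that
\begin{equation}
\frac{K+L}{K}L\eta+2L^2\eta^2E(E-1)\le 1, \label{eq:rate}
\end{equation}
and asserts that
\begin{equation}
G\le\frac{C_0}{\sqrt T}+\frac{C_1}{\sqrt T}\sum_{r=0}^{R-1}\beta_r+\frac{C_2}{\sqrt T}+\frac{C_3}{T}. \label{eq:target}
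\end{equation}
Here $\beta_r\triangleq b_r(1-b_r)^{N-1}$, $b_r$ is the BER in round $r$, and
\begin{align*}
C_0&\triangleq 2L\big(\Ex f(\vw_0)-f^*\big),\\
C_1&\triangleq \frac{L(L+1)^2DM^2(4^N-1)}{3(2^N-1)^2},\\
C_2&\triangleq (L+1)(\sigma_L^2+\sigma_G^2)/K,\\
C_3&\triangleq L^2\sigma_L^2(K+1)(E-1)/K.
\end{align*}

\section{Convergence Analysis}
\label{sec:analysis}
We first relate the BER to the distortion and the distortion to $G$. Joining these relations gives the theorem. We then explain which steps of earlier proofs have been removed.

\subsection{From BER to the Convergence Rate}
The assumptions are numbered as in \cite{qu}.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_k$, and hence $\nabla f$, is $L$-Lipschitz, where $L>0$.
\end{assumption}

This is the form used in \cite{fedpaq,yu,qin}. The wording in \cite{qu} mentions only $f$, which is insufficient by Section~\ref{ex:global}. Remark~\ref{rem:lambda} covers the case where $L$ refers to $f$ alone and the $f_k$ have some larger smoothness constant.

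\begin{assumption}[Stochastic Gradients]\label{as:noise}
Given the history before step $(r,e)$, which includes $\vdel_r$, the clients draw their mini-batches independently, and $\nabla f_k(\vw_{r,e}^k;\xi_{r,e}^k)$ has mean $\nabla f_k(\vw_{r,e}^k)$ and variance at most $\sigma_L^2$.
\end{assumption}

\begin{assumption}[Gradient Dissimilarity]\label{as:het}
For all $k$ and $\vw$, $\|\nabla f_k(\vw)-\nabla f(\vw)\|\le\sigma_G$.
\end{assumption}

\begin{assumption}[Bit Errors]\label{as:bits}
Given $\vw_r$, its bits are flipped independently, each with probability $b_r$.
\end{assumption}

\begin{assumption}[Single Flips]\label{as:single}
Patterns with two or more flips in one parameter are disregarded, i.e., they contribute no distortion.
\end{assumption}

\begin{assumption}[Parameter Range]\label{as:range}
$M_r\le M$ for all $r$.
\end{assumption}

The independent sampling in Assumption~\ref{as:noise} is implicit in \cite{qu}, and Assumption~\ref{as:single} is stated in the way it is used in \cite[Appendix~A]{qu}. The channel enters only through the following computation, which is due to \cite{qu} and is reproved for completeness.

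\begin{lemma}\label{lem:bits}
Under Assumptions \ref{as:bits}--\ref{as:range}, $4L^2\,\Ex\|\vdel_r\|^2\le C_1\beta_r$.
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

The next lemma carries the whole convergence argument.

\begin{lemma}\label{lem:main}
Let Assumptions \ref{as:smooth}--\ref{as:het} hold, and let the $\vdel_r$ be any square-integrable distortions. If $\gamma\triangleq L\eta$ satisfies $0<\gamma<1$ and $2\gamma^2E(E-1)\le1$, then
\begin{equation}
\begin{split}
G\le{}&\frac{2(\Ex f(\vw_0)-f^*)}{\eta T}+\frac{L^2}{(1-\gamma)R}\sum_{r=0}^{R-1}\Ex\|\vdel_r\|^2\\
&+\frac{\gamma\sigma_L^2}{K}+\gamma^2(E-1)\Big(\sigma_L^2+\frac43E\sigma_G^2\Big).
\end{split}
\label{eq:general}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~B.
\end{proof}

\begin{remark}
The first and third terms of \eqref{eq:general} form the usual bound for mini-batch stochastic gradient descent. The second is the cost of the downlink errors, and the fourth is the cost of local training.
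\end{remark}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:range} hold, and let $\eta=1/(L\sqrt T)$ satisfy \eqref{eq:rate}. Then $R\ge\sqrt T$ and
\begin{equation}
\begin{split}
G\le{}&\frac{C_0}{\sqrt T}+\frac{C_1}{R}\sum_{r=0}^{R-1}\beta_r+\frac{\sigma_L^2}{K\sqrt T}\\
&+\frac{(E-1)\big(\sigma_L^2+\frac43E\sigma_G^2\big)}{T}.
\end{split}
\label{eq:ours}
\end{equation}
Consequently, \eqref{eq:target} holds whenever $R$ is large enough that
\begin{equation}
\sqrt T\ge K(E-1)\max\Big\{\frac1L,\ \frac{4E}{3(L+1)}\Big\}. \label{eq:threshold}
\end{equation}
If $\sigma_G=0$ and $L\ge1$, then \eqref{eq:target} holds without \eqref{eq:threshold}.
\end{theorem}
\begin{proof}
Here $\gamma=1/\sqrt T$, and \eqref{eq:rate} gives $\gamma<1$ and $2E(E-1)\le T$. The first inequality forces $T\ge2$, so $1/(1-\gamma)<4$. Lemmas~\ref{lem:bits} and \ref{lem:main} now give \eqref{eq:ours}. The second inequality gives $R\ge\max\{1,2(E-1)\}\ge E$, that is, $R\ge\sqrt T$.

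Thus each of the first three terms of \eqref{eq:ours} is at most its counterpart in \eqref{eq:target}. Under \eqref{eq:threshold}, the fourth term is at most
\[
\frac{L\sigma_L^2+(L+1)\sigma_G^2}{K\sqrt T}=\frac{C_2}{\sqrt T}-\frac{\sigma_L^2}{K\sqrt T}.
\]
If $\sigma_G=0$ and $L\ge1$, it is at most $C_3/T$.
\end{proof}

Condition \eqref{eq:threshold} is void when $E=1$. For general $E$, the BER schedule of \cite{qu} can be justified from \eqref{eq:ours} alone.

\begin{corollary}\label{cor:ber}
In the setting of Theorem~\ref{thm:main}, fix $E$ and suppose that $b_r\le\vartheta/\sqrt{r+1}$ for a constant $\vartheta$. Then $G=\mathcal{O}(1/\sqrt T)$. In particular, this holds for the schedule $b_r\propto(r+1)^{-2}$ of \cite[Corollary~1]{qu}.
\end{corollary}
\begin{proof}
In \eqref{eq:ours}, $\frac1R\sum_r\beta_r\le2\vartheta/\sqrt R=2\vartheta\sqrt{E/T}$.
\end{proof}

\subsection{Relation to Earlier Proofs}
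The proof in \cite{qu} passes from $\vw_r$ to the decoded model, runs the local steps, and passes back to $\vw_{r+1}$. Each passage creates a term linear in $\vdel_r$, and these terms must then be estimated against each other. They never arise if one follows $\bar{\vw}_{r,e}-\vdel_r$, which has no jump between rounds. This idea is not ours. It is the virtual server model of \cite{qin}, an instance of perturbed-iterate analysis \cite{mania,stich}, and the benefit of keeping an exact model at the server is also the theme of \cite{mcm}. Likewise, the dependence on the \emph{average} distortion, which underlies Corollary~\ref{cor:ber}, already appears in \cite{upadhyay,qin}.

The simplification relative to these works concerns local training. In \cite{qin}, the descent lemma contains the drift, the drift lemma bounds it in terms of the gradient norms being estimated, and these norms must then be absorbed. This is done for $\eta\le1/(\sqrt{24}LE)$ and gives the leading constant $2C_0$. A further step would be needed to pass from the virtual model to $\bar{\vw}_{r,e}$. The error-free analyses \cite{khaled,yu} split the local gradients around the average model, as we do, but then bound the pieces by the drift and solve the resulting inequality for it. Without momentum, \cite[Theorem~1]{yu} needs $\eta\le1/(6LE)$ and has $\gamma^2E(4\sigma_L^2+9E\sigma_G^2)$ in place of the last term of \eqref{eq:general}.

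Our proof never derives an explicit bound on the drift, and no gradient norm has to be absorbed. The drift occurs once, in the middle of \eqref{eq:cancel}, and the unknown variances at the two ends of that chain cancel. The nearest precedent that we know is the use of uncentered squared gradients for IID data in \cite{wangjoshi,fedpaq}. Using the variance of the gradient changes instead handles heterogeneous data directly, and it needs only the condition $2\gamma^2E(E-1)\le1$ contained in \eqref{eq:rate}.

\section{Necessity of the Conditions}
\label{sec:examples}
This section gives three instances that satisfy the literal hypotheses of \cite[Theorem~1]{qu} and violate \eqref{eq:target}. They play no role in the proof of Theorem~\ref{thm:main}. Throughout, $\gamma=1/\sqrt T$, $D=1$, and $b_r=0$, so Assumptions \ref{as:bits}--\ref{as:range} hold trivially.

\subsection{Smoothness of the Global Loss Alone}
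\label{ex:global}
Take $K=E=2$, $L=1$, $f(w)=w^2/2$, $w_0=1$, exact gradients, and any even $T>400$. Then \eqref{eq:rate} holds. Let $\phi$ equal $-3+2\eta$ on $(-\infty,1-2\eta]$, equal $1$ on $[1,\infty)$, and interpolate linearly in between. Set
\[
f_1'(w)=w+\phi(w),\qquad f_2'(w)=w-\phi(w),
\]
so that Assumption~\ref{as:het} holds with $\sigma_G=3$. In each round, client~1 moves $1\to1-2\eta\to1$, and client~2 stays at $1$. Hence $w_r=1$ for all $r$, and $G\ge1/2$. The right-hand side of \eqref{eq:target} is $10/\sqrt T<1/2$. Without some regularity of the $f_k$, therefore, no threshold expressed in the constants of the theorem can make \eqref{eq:target} true.

\subsection{Heterogeneous Clients}
The second instance adapts the quadratic--linear pair used for lower bounds in \cite{scaffold}. Take any $L>0$, even $K$, $E\ge2$, and $T\ge36$ satisfying \eqref{eq:rate}. Then $R\ge E$, so $\gamma E\le1$. Use exact gradients and $w_0=0$. Let $\phi(w)=1+\frac12\max\{-2,\min\{w,2\}\}$, and let
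\[
f_k'(w)=L\big(w/2\pm\phi(w)\big),
\]
with each sign used by half of the clients. Every $f_k$ is $L$-smooth, $f(w)=Lw^2/4$, and $\sigma_G=2L$.

On $[-2,2]$ the two gradients are $L(w+1)$ and $-L$. If $w_r\in[0,1]$, the local models are therefore $(w_r+1)(1-\gamma)^e-1$ and $w_r+e\gamma$, which stay in $[-2,2]$. Averaging them gives $\bar w_{r,e}\ge w_r/2$ by Bernoulli's inequality, and
\[
w_{r+1}=(1-q/2)\,w_r+(q/2)\,z,
\]
where $q\triangleq1-(1-\gamma)^E$ and $z\triangleq(E\gamma-q)/q$. The truncated binomial expansions give
\[
\tbinom E2\gamma^2-\tbinom E3\gamma^3\le E\gamma-q\le\tbinom E2\gamma^2 .
\]
Since $\gamma E\le1$, it follows that $E\gamma/2\le q\le E\gamma$ and $(E-1)\gamma/3\le z\le1$. By induction, $w_r=z\,(1-(1-q/2)^r)\in[0,1]$.

At least a third of the rounds have $r\ge R/2$. In these rounds $(1-q/2)^r\le\exp(-\sqrt T/8)\le1/2$, so $f'(\bar w_{r,e})\ge Lz/8$. Consequently,
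\begin{equation}
G\ge\frac{(E-1)^2\sigma_G^2}{6912\,T}. \label{eq:lower}
\end{equation}
The right-hand side of \eqref{eq:target} is $(L+1)\sigma_G^2/(K\sqrt T)$. Hence \eqref{eq:target} fails whenever
\[
\sqrt T<\frac{K(E-1)^2}{6912\,(L+1)},
\]
which happens for large $K$, as increasing $K$ preserves \eqref{eq:rate}. Thus the $\sigma_G^2$ term of \eqref{eq:ours} has the right order, and for $L\ge1$ the threshold \eqref{eq:threshold} is optimal up to an absolute constant.

\subsection{Small Smoothness Constants}
Substituting $\eta=1/(L\sqrt T)$ into \cite[Lemma~2]{qu} gives $C_3/L^2$ rather than $C_3$. With that constant and $\sigma_G=0$, \eqref{eq:target} follows from \eqref{eq:ours} for every $L$. With the printed constant it can fail for small $L$, as shown by a piecewise quadratic loss of the kind used in \cite{woodworth,glasgow}.

Take $E=2$, $R=5$, $w_0=0$, and $f_k'(w)=L\max\{w,w/2\}$ for all $k$. Let the gradient noises be independent and uniform on $\{\pm L\}$, so that $\sigma_L=L$ and $\sigma_G=0$. After one step, each local model is uniform on $\{\pm\gamma\}$, and hence $\Ex w_1=-\gamma^2/4$. Since $|f'(w)|\ge L|w|/2$,
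\[
G\ge\frac1T\,\Ex f'(w_1)^2\ge\frac{L^2}{64T^3}.
\]
The right-hand side of \eqref{eq:target} is $L^2\big[\frac{L+1}{K\sqrt T}+\frac{L^2(K+1)}{KT}\big]$. For large $K$ and small $L$ this is smaller, while \eqref{eq:rate} holds.

\section{Conclusion}
\label{sec:conclusion}
We proved convergence of wireless FL under downlink bit errors from one descent estimate and one cancellation of variances, with no client-drift lemma. For smooth local losses, the argument gives the bound of Qu \emph{et al.} with its original constants beyond an explicit number of rounds, and a corrected bound over their entire learning-rate range. The counterexamples show that these qualifications cannot be dropped. The BER schedule of \cite{qu} retains its $\mathcal{O}(1/\sqrt T)$ guarantee.

\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:bits}}
In each parameter, bit $i$ alone is flipped with probability $\beta_r$, and this moves the parameter by at most $2^iM/(2^N-1)$. Therefore,
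\[
\Ex\|\vdel_r\|^2\le\frac{DM^2\beta_r}{(2^N-1)^2}\sum_{i=0}^{N-1}4^i=\frac{C_1\beta_r}{L(L+1)^2}\le\frac{C_1\beta_r}{4L^2},
\]
where the last step uses $(L+1)^2\ge4L$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:main}}
By conditioning, we may take $\vw_0$ deterministic. All expectations below are then finite, because the gradients grow at most linearly.

Fix a round $r$. Write the stochastic gradient in \eqref{eq:local} as $\vc_e^k+\vd_e^k+\vn_e^k$, where
\[
\vc_e^k\triangleq\nabla f_k(\bar{\vw}_{r,e}),\qquad \vd_e^k\triangleq\nabla f_k(\vw_{r,e}^k)-\vc_e^k,
\]
and $\vn_e^k$ is the sampling noise. Note that $\bar{\vc}_e=\nabla f(\bar{\vw}_{r,e})$.

\emph{Step 1: Descent.} Let $\vx_e\triangleq\bar{\vw}_{r,e}-\vdel_r$ and $\vh_e\triangleq\bar{\vc}_e+\bar{\vd}_e$. By \eqref{eq:start}--\eqref{eq:server},
\[
\vx_0=\vw_r,\quad \vx_E=\vw_{r+1},\quad \vx_{e+1}=\vx_e-\eta(\vh_e+\bar{\vn}_e).
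\]
Smoothness gives $\nabla f(\vx_e)=\bar{\vc}_e+\vu_e$ with $\|\vu_e\|\le L\|\vdel_r\|$. Given the history, $\bar{\vn}_e$ has mean zero and variance at most $\sigma_L^2/K$. Hence the inequality $f(\vx+\vz)\le f(\vx)+\langle\nabla f(\vx),\vz\rangle+\frac L2\|\vz\|^2$ yields
\begin{align}
&\frac2\eta\,\Ex\big[f(\vx_e)-f(\vx_{e+1})\big]+\frac{\gamma\sigma_L^2}{K}\nonumber\\
&\ge\Ex\big[2\langle\bar{\vc}_e+\vu_e,\vh_e\rangle-\gamma\|\vh_e\|^2\big]\nonumber\\
&=\Ex\big[\|\bar{\vc}_e\|^2-\|\bar{\vd}_e\|^2+(1-\gamma)\|\vh_e\|^2+2\langle\vu_e,\vh_e\rangle\big]\nonumber\\
&\ge\Ex\|\bar{\vc}_e\|^2-\Ex\|\bar{\vd}_e\|^2-\frac{L^2}{1-\gamma}\Ex\|\vdel_r\|^2. \label{eq:descent}
\end{align}
The equality expands $\|\bar{\vd}_e\|^2=\|\vh_e-\bar{\vc}_e\|^2$, and the last line completes the square in $\vh_e$.

\emph{Step 2: Cancellation.} Denote the variance across clients by
\[
V(\vz)\triangleq\frac1K\sum_{k}\Ex\|\vz^k-\bar{\vz}\|^2=\frac1K\sum_{k}\Ex\|\vz^k\|^2-\Ex\|\bar{\vz}\|^2 .
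\]
The $f_k$ are $L$-smooth and all clients start the round at the same point, so
\begin{align}
\Ex\|\bar{\vd}_e\|^2&+V(\vd_e)\le\frac{L^2}{K}\sum_k\Ex\|\vw_{r,e}^k-\bar{\vw}_{r,e}\|^2\nonumber\\
&=\gamma^2\,V\Big(\sum_{j<e}\vd_j+\sum_{j<e}\vc_j+\sum_{j<e}\vn_j\Big)\nonumber\\
&\le\gamma^2\Big(4e\sum_{j<e}V(\vd_j)+4e^2\sigma_G^2+2e\sigma_L^2\Big). \label{eq:cancel}
\end{align}
In the last line, the three sums are separated by Cauchy--Schwarz with $\frac14+\frac14+\frac12=1$. For the first two we use $V(\sum_{j<e}\vz_j)\le e\sum_{j<e}V(\vz_j)$ and $V(\vc_j)\le\sigma_G^2$. For the third, each client's noises are martingale differences, so $\Ex\|\sum_{j<e}\vn_j^k\|^2\le e\sigma_L^2$.

Sum \eqref{eq:cancel} over $0\le e<E$. Each $V(\vd_j)$ has coefficient $1$ on the left and at most $2\gamma^2E(E-1)\le1$ on the right, so these terms can be deleted. Since $\sum_{e<E}e^2\le E^2(E-1)/3$, what remains is
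\begin{equation}
\sum_{e=0}^{E-1}\Ex\|\bar{\vd}_e\|^2\le\gamma^2E(E-1)\Big(\sigma_L^2+\frac43E\sigma_G^2\Big). \label{eq:bias}
\end{equation}

Finally, sum \eqref{eq:descent} over $e$ and $r$. The function values telescope to $\Ex[f(\vw_0)-f(\vw_R)]\le\Ex f(\vw_0)-f^*$. Inserting \eqref{eq:bias} and dividing by $T$ gives \eqref{eq:general}. \hfill$\square$

\begin{remark}\label{rem:lambda}
Step 1 uses only the smoothness of $f$, and Step 2 is not needed when $E=1$. Suppose, in the spirit of \cite{wangji}, that $f$ is $L$-smooth while the $f_k$ are only $\Lambda$-smooth for some finite $\Lambda$. Then Step 2 holds with $\Lambda\eta$ in place of $\gamma$ once $2\Lambda^2\eta^2E(E-1)\le1$. This multiplies the last term of \eqref{eq:ours} by $\Lambda^2/L^2$. Hence \eqref{eq:target} still holds, with the same constants, for all sufficiently large $R$.
\end{remark}

\begin{remark}
The model \eqref{eq:start} is the one analyzed in \cite{qu}, but the clients may also have different distortions $\vdel_r^k$. In that case, use $\bar{\vdel}_r$ in Step 1. In \eqref{eq:cancel}, treat the distortions as a fourth summand and use the weights $4,8,2,8$, which adds the term $8L^2V(\vdel_r)$. Then \eqref{eq:ours} holds with $2C_1$ and $\frac83$ in place of $C_1$ and $\frac43$, and \eqref{eq:target} again follows for all sufficiently large $R$.
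\end{remark}

\end{document}
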